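# The Minimum Degree That Guarantees Controllability of Random Networks Is Set by Their Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that a random directed network with all in-degrees and out-degrees at least 3 needs only a vanishing fraction of driver nodes. Here we determine how far a guarantee of this kind extends, for uniformly random networks with given degrees. For fixed $3\le\delta\le\Delta$ we find the exact largest density of driver nodes over all degree distributions supported between $\delta$ and $\Delta$. For $\delta=3$ it vanishes if and only if $\Delta\le13$. The corresponding limit on $\Delta$ is explicit for every $\delta\ge3$, and grows as $(\delta/\ln2)^2$. We then consider arbitrary degree sequences on $N$ nodes with degrees at most $\Delta$, where $\Delta\to\infty$ and $\Delta=o(N)$. We prove that the minimum degree that guarantees a perfect matching with high probability, and hence control by a single input, is asymptotically $\max\{(\ln2)\sqrt\Delta,\ \Delta^2/(4N)\}$. Both constants are sharp.

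---

The theory of structural controllability [1] asks how many external signals are needed to steer a linear system of which only the wiring is known. Liu et al. [2] showed that the answer is given by a maximum matching of the network, and studied its dependence on the degree distribution. Menichetti, Dall'Asta and Bianconi [3] then drew attention to the nodes of low degree. From a stability analysis of the cavity equations they concluded that minimum in-degree and out-degree 3 make the density of driver nodes vanish, whatever the other degrees. On this basis they proposed to improve a network by raising its minimum degree to 3.

Some restriction on the other degrees is needed. Bordenave, Lelarge and Salez [4], extending Karp and Sipser [5], computed the matching number for any fixed degree distribution of finite mean. They already gave ensembles whose leafless core has no almost perfect matching. Their formula is a nonconvex maximization that must be solved separately for each distribution.

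Positive results are known under assumptions on the shape of the distribution, such as log-concavity [6] (see [7] for bipartite graphs), and for degrees in $\{3,4\}$ [8]. The full rank criterion of [9] yields matchings that cover one side of a bipartite graph, but it excludes the case of two equal sides, which is the case of control theory. For growing degrees, De Silva and Gao [10] gave a sufficient condition for a perfect matching in undirected graphs. It requires $\Delta^2$ to be small compared with the number of links. For two degrees $\delta$ and $\Delta$, with the hubs forming a fixed minority, it asks for $\delta\gg\sqrt{\Delta\ln N}$.

In this Letter we find the best possible guarantee in terms of the smallest and largest degree alone. For bounded degrees, all at least 3, we identify a least controllable ensemble and its density of driver nodes. For growing maximum degree $\Delta=o(N)$ we show that the minimum degree needed to match every node is asymptotically
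$$
\delta_c=\max\Big\{(\ln2)\sqrt\Delta,\ \frac{\Delta^2}{4N}\Big\}.\tag{1}
$$
The second expression in (1) is familiar from the study of which degree sequences are realizable or stable [11–13]. The longer proofs are given in the appendices.

***Driver nodes and matchings.*** A network is a directed graph on $N$ nodes with no loops or repeated links. A random network is chosen uniformly among those with a given realizable sequence of in-degrees and out-degrees. The word "degrees" refers to both kinds, and $M$ is the number of links. We write "whp" for "with probability tending to 1 as $N\to\infty$".

We represent a network as a bipartite graph on two copies $L,R$ of its nodes, a link $i\to j$ joining $i\in L$ to $j\in R$. Let $\nu$ be the size of a maximum matching. As in [3], the number of driver nodes is $N_D=N-\nu$, and $n_D$ is the limit in probability of $N_D/N$. The least number of input signals is $\max\{N_D,1\}$ [2].

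***The density of driver nodes.*** Let $A$ and $B$ be the generating functions of two degree distributions with the same finite mean $c$, and put
$$
\Phi(u,v)=A(1-u)+B(1-v)+c\,uv-1.\tag{2}
$$
We use Theorem 3 of [4] in the following form. Suppose that bipartite graphs on $N+N$ vertices converge locally to the unimodular two-type Galton–Watson tree with these degree distributions. Then
$$
1-\frac{\nu}{N}\longrightarrow\max_{v\in[0,1]}\Phi\Big(\frac{B'(1-v)}{c},\,v\Big).\tag{3}
$$
By passing to subsequences, the same holds with convergence in probability in both hypothesis and conclusion. Random networks with bounded degrees and converging degree distributions have such a local limit, so (3) gives their $n_D$.

The relation $cu=B'(1-v)$ says that $v$ minimizes the convex function $\Phi(u,\cdot)$. If $A=B$, the minimizer of $\Phi(u,u)$ satisfies this relation with $v=u$. Therefore
$$
n_D\le\max_{u}\min_{v}\Phi(u,v),\qquad\text{and}\qquad n_D\ge\min_u\Phi(u,u)\ \text{ if }A=B,\tag{4}
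$$
where the variables range over $[0,1]$.

Let $\rho(\lambda)$ be the limit in (3) when both distributions are Poisson with mean $\lambda$. Then
$$
\lambda\rho(\lambda)\le(\ln2)^2,\qquad\text{with equality at }\lambda=2\ln2.\tag{5}
$$
Indeed, $\Phi=e^{-\lambda u}+e^{-\lambda v}+\lambda uv-1$ is convex in $v$ on the whole real line, so any real $v$ bounds the inner minimum. For $u>0$ put $t=e^{-\lambda u}$ and choose $v$ with $e^{-\lambda v}=1-t$. Then $\lambda\Phi=\ln t\,\ln(1-t)$. This symmetric function is largest at $t=1/2$, because its derivative has the sign of $(1-t)\ln(1-t)-t\ln t$, which is concave on $[0,1/2]$ and zero at both ends. For $\lambda=2\ln2$, the choice $v=1/2$ in (3) gives equality.

***The least controllable ensembles with bounded degrees.*** Define
$$
f_k(u,v)=(1-u)^k+(1-v)^k+kuv-1,\qquad \varphi_k(u)=f_k(u,u).\tag{6}
$$
The function $\varphi_k(u)$ is convex in $u$ and convex in $k$.

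**Theorem 1.** *Fix integers $3\le\delta\le\Delta$. Over all in-degree and out-degree distributions supported in $[\delta,\Delta]$ and having equal means, the largest density of driver nodes is*
$$
n^*(\delta,\Delta)=\max\Big\{0,\ \min_{0\le u\le1}\max\big[\varphi_\delta(u),\varphi_\Delta(u)\big]\Big\}.\tag{7}
$$
*It is attained with $P^{in}=P^{out}$ supported on $\{\delta,\Delta\}$.*

The difficulty is that the maximum in (3) need not have $u=v$, even when $A=B$. The following comparison, proved in Appendix A, shows that the asymmetric solutions do not affect the worst case.

**Lemma 1.** *Let $0<u_0\le2-\sqrt3$. For every $u\in[0,1]$ there is a $v\in[0,1]$ such that $f_k(u,v)\le\max\{0,\varphi_k(u_0)\}$ for all integers $k\ge3$ simultaneously.*

*Proof of Theorem 1.* Give probability $p$ to degree $\delta$ and $1-p$ to degree $\Delta$ on both sides. By (4),
$$
n_D\ge\min_u\,[\,p\varphi_\delta(u)+(1-p)\varphi_\Delta(u)\,].
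$$
The bracket is linear in $p$ and convex in $u$. By the minimax theorem, and since $n_D\ge0$, some $p$ gives $n_D\ge n^*$.

For the upper bound we first find $u_0\in(0,u_3]$, where $u_3=2-\sqrt3$, with $\varphi_\delta(u_0),\varphi_\Delta(u_0)\le n^*$. We have $\varphi_3(u)=(1-2u)(1-4u+u^2)$, and
$$
\varphi_3(u_3)=0,\qquad\varphi_{13}(u_3)=-0.031\ldots,\qquad\varphi_{14}(u_3)=0.030\ldots\tag{8}
$$
If $\Delta\le13$, convexity in $k$ allows $u_0=u_3$. If $\Delta\ge14$, the same convexity gives $\varphi_\delta(u_3)\le\varphi_\Delta(u_3)$. Moreover $\varphi_\Delta'(u)=2\Delta[u-(1-u)^{\Delta-1}]>0$ for $u\ge u_3$. The minimum in (7) is therefore attained at some $u_0\le u_3$. It is not attained at $0$, where both functions decrease.

Now take any admissible pair of distributions and write their mean as $c=p\delta+(1-p)\Delta$. Convexity of $k\mapsto t^k$ gives $\Phi\le pf_\delta+(1-p)f_\Delta$. By Lemma 1, every $u$ has a $v$ with $\Phi(u,v)\le n^*$. Then (4) gives $n_D\le n^*$. ∎

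Let $u_\delta$ be the smallest positive root of $\varphi_\delta$. In Appendix B we deduce the following.

**Corollary.** *Fix $3\le\delta\le\Delta$. Every ensemble with degrees in $[\delta,\Delta]$ has $n_D=0$ if and only if $\Delta\le\Delta^*(\delta)$, where*
$$
\Delta^*(\delta)=\max\{k\in\mathbb N:\ 2(1-u_\delta)^k+ku_\delta^2\le1\}.\tag{9}
$$
*In particular $\Delta^*(3)=13$, and $\Delta^*(\delta)\sim(\delta/\ln2)^2$ as $\delta\to\infty$.*

| $\delta$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $u_\delta$ | 0.26795 | 0.19197 | 0.14998 | 0.12316 |
| $\Delta^*(\delta)$ | 13 | 26 | 44 | 65 |

Thus the conclusion of [3] holds for every ensemble with degrees between 3 and 13. It fails for $P(3)=4/5$ and $P(14)=1/5$, where (4) gives $n_D>0.005$. Larger hubs do much more harm: $n^*(3,1000)\approx0.76$, and $n^*(\delta,\Delta)\to1$ as $\Delta\to\infty$ for every fixed $\delta$. These ensembles satisfy the stability conditions of [3], since they have no nodes of degree below 3. Their zero-energy solution is locally stable, but it does not give the maximum in (3).

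Undirected random graphs obey (3) with $A=B$ [4, Theorem 2]. Hence (7) is also the largest limiting fraction of unmatched vertices in undirected ensembles with degrees in $[\delta,\Delta]$.

***Threshold for networks with growing degrees.*** We now allow any degree sequence, with no limiting distribution, and ask for $N_D=0$ exactly.

**Theorem 2.** *Let $\Delta=\Delta(N)\to\infty$ with $\Delta=o(N)$, let $\delta_c$ be given by (1), and fix $\varepsilon\in(0,1)$.*

*(a) For any realizable degree sequences with all degrees in $[(1+\varepsilon)\delta_c,\Delta]$, the random network has $N_D=0$ whp.*

*(b) There are realizable degree sequences with all degrees in $[(1-\varepsilon)\delta_c,\Delta]$ for which $N_D\ge bN$ whp, where $b=b(\varepsilon)>0$.*

At the structural cutoff $\Delta=\sqrt N$, for example, the threshold is $(\ln2)N^{1/4}$. The two terms of (1) cross when $\Delta$ is of order $N^{2/3}$.

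The constant $\ln2$ appears because the hubs absorb almost all the links of the other nodes. Those nodes are left with a sparse Poisson graph among themselves, to which (5) applies. To state this precisely, label the link ends, or *stubs*, at each vertex uniformly at random.

**Lemma 2.** *Suppose that all degrees lie in $[\delta,\Delta]$, with $\delta\to\infty$ and $\Delta^2=o(M)$. Fix sets $L_0\subseteq L$ and $R_0\subseteq R$ of the same size $n=\Theta(N)$, with $\delta^2n/M\to\lambda\in(0,\infty)$. Mark the first $\delta$ stubs of each of their vertices. Let $G_0$ be the graph on $L_0\cup R_0$ formed by the links with both stubs marked. Then $\nu(G_0)/n\to1-\rho(\lambda)$ in probability.*

Lemma 2 is proved in Appendix C, and Theorem 2(a) in Appendix D.

*Proof of Theorem 2(b).* Put $\delta=\lceil(1-\varepsilon)\delta_c\rceil$. For each $N$ we use one of two constructions.

Suppose first that $\delta_c=(\ln2)\sqrt\Delta$. Give $\lfloor qN\rfloor$ hubs in-degree and out-degree $\Delta$, and give the other $n$ nodes in-degree and out-degree $\delta$. Two disjoint circulant networks realize these degrees. We have $M\sim qN\Delta$, so Lemma 2 applies to the graph induced by the nonhubs, with
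$$
\lambda=\frac{1-q}{q}(1-\varepsilon)^2(\ln2)^2.
$$
Choose the constant $q\in(0,1)$ so that $\lambda=2\ln2$. A matching has at most $2qN$ links that touch a hub. By the equality in (5), whp
$$
\frac{N_D}{N}\ge(1-q)\rho(\lambda)-q-o(1)=q\big[(1-\varepsilon)^{-2}-1\big]-o(1).
$$

Suppose next that $\delta_c=\Delta^2/(4N)$. We use a split graph, the standard extremal configuration for realizability [11]. Take $m=\lfloor\Delta/2\rfloor$ hubs with all $m(m-1)$ links among them. Join each other node to $\delta$ hubs in both directions, running through the hubs cyclically. This is possible because $\delta=o(m)$. The hub degrees lie between $m-1$ and
$$
m+\delta N/m=(1-\varepsilon/2+o(1))\Delta .
$$
In every realization of these degrees the hubs send $m(m-1)+\delta(N-m)$ links, and at most $m(m-1)$ of them end at hubs. Hence every link entering a nonhub comes from a hub, and $N_D\ge N-2m=N-o(N)$. ∎

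***Limits on improving controllability by adding links.*** The procedure of [3] acts only on nodes of degree below 3, so it leaves the extremal networks of Theorem 1 unchanged. Yet each added link lowers $N_D$ by at most one, so those networks need at least $(n^*-o(1))N$ new links to reach $n_D=0$.

Raising the target degree from 3 to another constant does not remove this obstacle. Consider any procedure that stops as soon as all degrees reach a target value, with $\Delta\to\infty$ and $\Delta=o(N)$. By Theorem 2(b), it can succeed on all ensembles with degrees at most $\Delta$ only if the target is at least $(1-o(1))\delta_c$.

***Conclusions.*** A lower bound on the degrees guarantees the controllability of a random network only in relation to the size of its hubs. For fixed bounds $3\le\delta\le\Delta$ we have found the worst-case density of driver nodes exactly, and minimum degree 3 suffices precisely up to maximum degree 13. For $1\ll\Delta\ll N$ the worst case changes at minimum degree $\delta_c$ from a positive fraction of driver nodes to a single input. Theorem 1 concerns the density $n_D$ only. Theorem 2 does not cover undirected graphs, or hubs of degree proportional to $N$.

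## Appendix A: Comparison with the symmetric solution

### 1. A curve from the diagonal to the corner

Put $\tau_0=1-2u_0$ and $\mu=u_0^2/\tau_0^2$. The hypothesis of Lemma 1 gives $\mu\le1/3$. For $0\le\tau\le\tau_0$ define $u\ge v\ge0$ by
$$
u+v=1-\tau,\qquad w:=uv=\mu\tau^2.
$$
These numbers are real because $(1-\tau)^2\ge4\mu\tau^2$ on this interval. As $\tau$ decreases from $\tau_0$ to $0$, the point $(u,v)$ moves continuously from $(u_0,u_0)$ to $(1,0)$. So every number in $[0,1]$ occurs as a coordinate. Since $f_k$ is symmetric, it suffices to prove $f_k\le\max\{0,\varphi_k(u_0)\}$ on this curve.

We show that, for $0<\tau\le\tau_0$ and $k\ge3$,
$$
f_k\ge0\quad\Longrightarrow\quad\frac{df_k}{d\tau}\ge0.\tag{A1}
$$
This proves the lemma: if $f_k$ is positive at some $\tau$, then it is nondecreasing from there to $\tau_0$.

### 2. The derivative along the curve

Write $x=1-u$, $y=1-v$, $d=u-v$ and $m=k-2$. Set
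$$
h_j=\sum_{i=0}^jx^iy^{j-i},\qquad h=h_m,\qquad X=x^{m+1},\qquad Y=y^{m+1}.
$$
As a polynomial in $x+y$ and $xy$, the sum $x^k+y^k$ has partial derivatives $kh_{k-1}$ and $-kh_{k-2}$. Here $x+y=1+\tau$, $xy=\tau+w$ and $\tau\,dw/d\tau=2w$. Therefore
$$
J:=\frac\tau k\frac{df_k}{d\tau}=\tau(h_{m+1}-h)+2w(1-h).\tag{A2}
$$
We have $h_{j+1}-h_j=y^{j+1}-uh_j=x^{j+1}-vh_j$. Summing over $0\le j<m$, with $H=\sum_{j<m}h_j$, gives
$$
\sum_{j=1}^my^j=uH-(1-h),\qquad\sum_{j=1}^mx^j=vH-(1-h).\tag{A3}
$$
In particular $wH=1-Y-vh$. With $D=h_{m+1}-h$ we also have $X=D+vh$ and $Y=D+uh$. Hence
$$
f_k+w(H-m)=xX-vY-vh+2w=\tau D+2w(1-h)=J.
$$
If $H\ge m$, this proves (A1).

Assume from now on that $H<m$ and $f_k\ge0$. The sequence $h_j$ is log-concave, since $h_j^2-h_{j-1}h_{j+1}=(xy)^j$. It starts at $h_0=1$ and has a term below 1 before index $m$, so $h<1$. Applying the inequality of arithmetic and geometric means to the sums in (A3), we obtain
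$$
Y<u^2,\qquad X<v^2.\tag{A4}
$$
Since $D\ge-vh$ and $\tau+2u=1+d$, Eq. (A2) gives $J\ge v[2u-(1+d)h]$. It remains to prove
$$
(1+d)h\le2u.\tag{A5}
$$

### 3. Points far from the diagonal

Suppose that $d\ge u/(2-u)$, which is equivalent to $u(1+d)\le2d$. By (A4), $h=(Y-X)/d<u^2/d$, and (A5) follows.

### 4. Points near the diagonal

Suppose that $d<u/(2-u)$, that is, $v>ux/(1+x)$. Then $\tau=x-v<2x^2/(1+x)$. Together with $\tau^2\ge3uv$, this gives
$$
4x^3>3(1-x)(1-x^2).
$$
The left side increases with $x$, the right side decreases, and the inequality fails at $x=0.55$. So $u<0.45$, from which $d<0.3$ and $v>u/3$. It follows that $\tau\ge\sqrt{3uv}>u$.

From $\tau\ge\sqrt{3w}$ and $1-\tau\ge2\sqrt w$ we get $\sqrt w\le2-\sqrt3$. Hence $w<0.072$ and $w(1+\tau)\le2w(1-\sqrt w)<0.106$. Using $f_k\ge0$ and (A4),
$$
kw>1-xv^2-yu^2=1-d^2-w(1+\tau)>0.894-d^2.\tag{A6}
$$
In particular $kw>0.8$, so $k\ge12$ and $m\ge10$.

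For $0<s\le1$, the bound $(1+3/m)^{m+3/2}\ge e^3$ gives
$$
s^3(1-s)^m\le\frac{27\,m^m}{(m+3)^{m+3}}\le\frac{27e^{-3}}{[m(m+3)]^{3/2}}.
$$
For $m\ge10$ we have $(m+1)^2\le m(m+3)$ and $k^2\le\frac{144}{130}m(m+3)$. Since $27e^{-3}\cdot\frac{144}{130}<\frac32$, we obtain
$$
(m+1)(1-s)^m\le\frac{3}{2k^2s^3}.
$$
Average this over $s\in[v,u]$, or evaluate it at $s=u$ if $d=0$. The result is
$$
h\le\frac{3(u+v)}{4(kw)^2}.
$$
Finally, $(1+d)(u+v)=2u-d\tau\le2u(1-d/2)$. With (A6) this yields
$$
\frac{(1+d)h}{2u}\le\frac{0.75-0.375\,d}{(0.894-d^2)^2}\le\frac{0.75-0.375\,d}{0.799-1.79\,d^2}\le1.
$$
The last step holds because the concave function $0.049+0.375d-1.79d^2$ is positive at $d=0$ and at $d=0.3$. This proves (A5), and with it Lemma 1. ∎

## Appendix B: The critical maximum degree

For $k\ge3$ we have $\varphi_k(0)=1$ and $\varphi_k(1/k)<0$. The latter is immediate for $k=3$, and follows from $2/e+1/4<1$ for $k\ge4$. Thus $\{u\in[0,1]:\varphi_k(u)\le0\}$ is an interval with left endpoint $u_k<1/k$. Moreover
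$$
\varphi_{k+1}(u_k)=u_k(ku_k^2+u_k-1)<0,
$$
so $u_k$ decreases with $k$.

By Theorem 1, $n^*=0$ exactly when the intervals for $\delta$ and $\Delta$ meet. Since $u_\Delta\le u_\delta$, this happens exactly when $\varphi_\Delta(u_\delta)\le0$. By convexity in $k$, this is the condition $\Delta\le\Delta^*(\delta)$. Equation (8) gives $\Delta^*(3)=13$.

As $\delta\to\infty$ we have $\delta u_\delta^2\to0$. Hence $(1-u_\delta)^\delta\to1/2$ and $u_\delta\sim(\ln2)/\delta$. Clearly $\Delta^*\le u_\delta^{-2}$. For fixed $\eta\in(0,1)$, the integer $k=\lfloor(1-\eta)u_\delta^{-2}\rfloor$ has $(1-u_\delta)^k\to0$, so it eventually satisfies the inequality in (9). Therefore $\Delta^*\sim u_\delta^{-2}\sim(\delta/\ln2)^2$. ∎

## Appendix C: The Poisson subgraph

Here and in Appendix D we use the switching method of McKay [14]. Call $(i,j)\in L\times R$ *free* if it is not a link and $i,j$ are not copies of the same node. Each vertex belongs to at most $\Delta+1$ pairs that are not free.

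### 1. The probability of one pair of stubs

With labelled stubs, the network is a uniform pairing of stubs with no loops or repeated links. Condition on $r=o(M)$ revealed pairs, and let $\alpha,\beta$ be unrevealed stubs at $i\in L$ and $j\in R$. Primed stubs below sit at the correspondingly primed vertices.

In a pairing that contains $\alpha\beta$, at least $M-r-2\Delta(\Delta+1)$ unrevealed pairs $\alpha'\beta'$ have $(i,j')$ and $(i',j)$ free. Replacing $\alpha\beta,\alpha'\beta'$ by $\alpha\beta',\alpha'\beta$ gives an admissible pairing from which the original can be recovered. So
$$
\Pr(\alpha\beta)\le(1+o(1))/M.\tag{C1}
$$

Suppose also that $i,j$ are not copies of the same node and are not joined by a revealed pair. By (C1), $(i,j)$ is free with probability $1-O(\Delta^2/M)=1-o(1)$. In that event let $\alpha\beta'$ and $\alpha'\beta$ be the pairs containing our two stubs. Choose an unrevealed pair $\alpha''\beta''$ with $(i',j'')$ and $(i'',j')$ free, which can be done in $(1-o(1))M$ ways.

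The vertices $i,i',i''$ are then distinct. So replacing the three pairs by $\alpha\beta,\alpha'\beta'',\alpha''\beta'$ gives an admissible pairing, and each result arises in at most $M^2$ ways. Hence, uniformly for such $i$ and $j$,
$$
\Pr(\alpha\beta)=(1+o(1))/M.\tag{C2}
$$

### 2. Proof of Lemma 2

Explore $G_0$ to a fixed depth from one or two distinct roots, revealing the partners of marked stubs one at a time. Stop if more than a fixed number of vertices have been found. Only $O(\delta)=o(M)$ pairs are revealed.

At each step, (C2) applies to the marked stubs of all but $O(\delta)$ vertices on the opposite side of $G_0$. Also $\delta=o(n)$, because $\Delta^2=o(M)$ and $M\le\Delta N$. So the step finds a new vertex of $G_0$ with conditional probability
$$
(1+o(1))\,\delta n/M=(\lambda+o(1))/\delta.
$$
By (C1), the probability that any step hits a marked stub of a vertex already found is $O(\delta^2/M)=o(1)$.

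Each vertex has $\delta$ or $\delta-1$ marked stubs to reveal. The offspring numbers therefore converge jointly to independent Poisson variables of mean $\lambda$. The exploration from one root gives the limiting mean frequency of each finite neighbourhood. The exploration from two roots shows that its variance tends to zero. So $G_0$ converges locally in probability to the Poisson Galton–Watson tree, and (3) applies. ∎

## Appendix D: Perfect matchings above the threshold

Put $\delta=\lceil(1+\varepsilon)\delta_c\rceil$. All degrees lie in $[\delta,\Delta]$, we have $\delta\to\infty$, and
$$
\Delta\le\frac{\delta^2}{(1+\varepsilon)^2(\ln2)^2}\le3\delta^2,\qquad \delta N\ge\frac{1+\varepsilon}{4}\Delta^2.\tag{D1}
$$
Throughout, $N$ is large. Write $e(S,T)$ for the number of links from $S\subseteq L$ to $T\subseteq R$, and $\mathrm{vol}(U)$ for the sum of the degrees in $U$. All statements also hold with $L$ and $R$ exchanged.

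### 1. Alternating paths

The existence of short alternating paths under conditions like the second one in (D1) is the key to the stability results of [12,13]. We need such paths in the largest possible number, up to a constant factor.

**Lemma 3.** *There is a constant $\theta>0$ with the following property. In every realization and for all $i\in L$, $j\in R$, at least $\theta M^2$ ordered pairs of links $(i_1,j_1),(i_2,j_2)$ have $(i,j_1)$, $(i_1,j_2)$ and $(i_2,j)$ all free.*

*Proof.* Call $b\in R$ *available* if $(i,b)$ is free, and $a\in L$ available if $(a,j)$ is free. Let $\xi_a$ and $\zeta_b$ be the numbers of available neighbours of $a\in L$ and $b\in R$. The quantity to be bounded is
$$
W=\sum_{(a,b)\text{ free}}\xi_a\zeta_b.
$$
Each of $\sum\xi_a$ and $\sum\zeta_b$ is at least $M-\Delta(\Delta+1)$. By (D1), each is also at least $\delta(N-\Delta-1)\ge\Delta(\Delta+1)/4$. So both sums are at least $M/5$.

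Suppose that $W=o(M^2)$ along a sequence of examples. Since
$$
\Big(\sum\xi_a\Big)\Big(\sum\zeta_b\Big)-W\le\Delta(\Delta+1)\sum\xi_a,
$$
we get $M=O(\Delta^2)$ and $W=o(\Delta^4)$.

Let $\gamma=\varepsilon/8$, $U=\{a:\xi_a\ge\gamma\Delta\}$ and $V=\{b:\zeta_b\ge\gamma\Delta\}$. Both sets have size $O(\Delta)$. At most $W/(\gamma\Delta)^2=o(\Delta^2)$ pairs in $U\times V$ are free, so $e(U,V)\ge|U||V|-o(\Delta^2)$. By symmetry assume $|U|\le|V|$. Then
$$
e(U,R\setminus V)\le|U|(\Delta-|U|)+o(\Delta^2)\le(1/4+o(1))\Delta^2.\tag{D2}
$$

By averaging with weights $\zeta_b$, some $b$ satisfies
$$
\sum_{a:\,(a,b)\text{ free}}\xi_a\le5W/M=o(\Delta^2).
$$
Only $\Delta+1$ vertices $a$ can be missing from this sum. Hence $\sum_{a\notin U}\xi_a\le(\gamma+o(1))\Delta^2$.

There are $N-o(N)$ available vertices in $R\setminus V$, each of degree at least $\delta$. At most $\sum_{a\notin U}\xi_a$ of their links come from outside $U$. Therefore
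$$
e(U,R\setminus V)\ge(1-o(1))\delta N-(\gamma+o(1))\Delta^2\ge(1/4+\varepsilon/8-o(1))\Delta^2,
$$
which contradicts (D2). ∎

### 2. Sets with no link between them

**Lemma 4.** *There is a constant $C$ with the following property. Let $S\subseteq L$ be nonempty with all its degrees at least $\delta'\ge\delta$, and let $T\subseteq R$ have $|T|\ge50$. Then*
$$
\Pr[e(S,T)=0]\le\Big(\frac{C\,\mathrm{vol}(R\setminus T)}{\delta\,\delta'\,|T|}\Big)^{3|S|}.
$$

*Proof.* Let $s=|S|$, and let $\mathcal G_z$ be the set of realizations with $e(S,T)\le z$. Take a member of $\mathcal G_z$ with $z\le12s$. At least $s/2$ vertices $i_0\in S$ have at most 24 neighbours in $T$.

Choose such an $i_0$, a link $(i_0,j)$ with $j\notin T$, a vertex $j_0\in T$ with $(i_0,j_0)$ free, and a link $(i,j_0)$. The number of choices is at least
$$
(s/2)(\delta'-24)(|T|-25)\delta\ge s\delta\delta'|T|/8.
$$
Necessarily $i\ne i_0$. Next choose two links as in Lemma 3, such that $i_0,i,i_1,i_2$ are distinct. Distinctness excludes at most $5\Delta M=o(M^2)$ choices, so at least $\theta M^2/2$ remain. Make the replacement
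$$
(i_0,j),(i,j_0),(i_1,j_1),(i_2,j_2)\ \longrightarrow\ (i_0,j_0),(i,j_1),(i_1,j_2),(i_2,j).
$$
The new pairs are distinct and free, and the degrees are unchanged. So the result lies in $\mathcal G_{z+4}$.

The four new links, in order, determine the operation. The first joins $S$ to $T$, and the last ends outside $T$. Each member of $\mathcal G_{z+4}$ thus arises at most $(z+4)M^2\,\mathrm{vol}(R\setminus T)$ times. For $z+4\le12s$ it follows that
$$
|\mathcal G_z|\le\frac{192\,\mathrm{vol}(R\setminus T)}{\theta\,\delta\delta'|T|}\,|\mathcal G_{z+4}|.
$$
Apply this for $z=0,4,\dots,12s-4$, and take $C=192/\theta$. ∎

### 3. Proof of Theorem 2(a)

By Hall's theorem, if $N_D>0$ there are $S\subseteq L$ and $T\subseteq R$ with $e(S,T)=0$ and $|S|+|T|=N+1$. Call such a pair an *obstruction*. We exclude obstructions in three steps.

*i) Both sets are large.* Suppose that $|S|=s\le\sigma N$, where $\sigma<1/2$. Then $|T|\ge N/2$ and $\mathrm{vol}(R\setminus T)\le\Delta s\le3\delta^2s$. There are at most $(eN/s)^{2s}$ such pairs $(S,T)$. By Lemma 4, the probability of an obstruction of this kind is at most
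$$
\sum_{1\le s\le\sigma N}\Big(e^2(6C)^3\frac sN\Big)^s.
$$
Fix $\sigma>0$ with $e^2(6C)^3\sigma\le1/2$. The sum tends to zero by dominated convergence. By symmetry, whp every obstruction has $|S|,|T|>\sigma N$.

*ii) Both sets contain few vertices of high degree.* Fix $\eta>0$. Choose a constant $K$ with $(C/(K\sigma))^{3\eta}\le1/5$, and call a vertex *heavy* if its degree is at least $KM/(\delta N)$.

Consider a set of $\lceil\eta N\rceil$ heavy vertices on one side and a set of at least $\sigma N$ vertices on the other. Apply Lemma 4 with $\delta'=\max\{\delta,KM/(\delta N)\}$, bounding the volume by $M$. The probability that no link joins the two sets is at most $(C/(K\sigma))^{3\eta N}\le5^{-N}$. There are at most $2\cdot4^N$ choices of the sets. So whp, in every obstruction, $S$ and $T$ each contain fewer than $\eta N$ heavy vertices.

*iii) The other vertices cannot form an obstruction.* Since $M\le3\delta^2N$, it suffices to treat subsequences on which $M/(\delta^2N)$ converges to some $g$. If $g=0$, take $\eta=\sigma$. All vertices are eventually heavy, and steps i) and ii) leave no obstruction.

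Let $g>0$, and take $\eta=\varepsilon g(\ln2)^2/4$. The vertices that are not heavy carry $O(M/\delta)=o(M)$ links. By (D1), the number of heavy vertices on each side is therefore at least
$$
(1-o(1))\frac M\Delta\ge(1-o(1))(1+\varepsilon)^2g(\ln2)^2N.
$$
Hence $q:=(1+\varepsilon)g(\ln2)^2<1$. We can also choose $L_0\subseteq L$ and $R_0\subseteq R$, each of size $n=\lceil(1-q)N\rceil$, that contain all the vertices that are not heavy. This choice depends only on the degree sequence.

We have $\Delta^2=o(M)$, because $M\ge g\Delta N/6$. Thus Lemma 2 applies with $\lambda=(1-q)/g$. By (5), whp there is a matching between $L_0$ and $R_0$ of size at least
$$
n\Big(1-\frac{(\ln2)^2}{\lambda}\Big)-o(N)=n-g(\ln2)^2N-o(N).
$$
Each of its links has an end outside $S\cup T$. By step ii), fewer than $2\eta N$ vertices of $S\cup T$ lie outside $L_0\cup R_0$. An obstruction would therefore satisfy
$$
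|S|+|T|\le2\eta N+n+g(\ln2)^2N+o(N)=(1-2\eta+o(1))N,
$$
which contradicts $|S|+|T|=N+1$. So $N_D=0$ whp. ∎
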